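# Budgeted Maximum Coverage with Overlapping Costs: The Greedy Guarantee from a Single Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Curtis, Pemmaraju and Polgreen introduced *Budgeted Maximization with Overlapping Costs* (BMOC) as a model for choosing which members of a medical mailing list to follow. Their main theorem says that a greedy algorithm collects at least a fraction $\frac12(1-e^{-\alpha})$ of the optimal reward whenever its run satisfies an *overlap condition* with parameter $\alpha>0$. Their proof bounds the progress of every iteration, combines these bounds by induction into a product, and then estimates the product.

We show that it is enough to compare the algorithm with the optimum in one iteration, the one with the worst reward-to-cost ratio in an initial part of the run. There is then no recurrence to solve and no product to estimate. For the same algorithm under the same condition, the proof gives the slightly larger fraction $\alpha/(2+\alpha)$. When $1/\alpha$ is an integer, an example shows that the condition cannot guarantee this algorithm more than $\alpha/2$.

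## 1 Introduction

Infectious disease specialists use the mailing list of the Emerging Infections Network to discuss unusual cases and new treatments. Only some of the discussion threads matter to public health officials. Curtis, Pemmaraju and Polgreen [2] proposed following a set $S$ of users and reading just the threads that these users join early. The important threads reached in this way make up the reward $r(S)$, and the unimportant ones make up the cost $c(S)$. The BMOC problem asks for the largest reward available at cost at most $B$.

A thread joined by several users is paid for only once, so costs are not additive. This separates BMOC from the budgeted maximum coverage problem of Khuller, Moss and Naor [5], and it can make the greedy algorithm arbitrarily bad. Curtis et al. recover a guarantee by assuming that important threads overlap at least $\alpha$ times as much as unimportant ones. Under this overlap condition they prove a ratio of $\frac12(1-e^{-\alpha})$ [2, Theorem 3.2].

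Their proof, the only one of this theorem that we know of, follows [5]. A first lemma shows that every iteration closes part of the gap to the optimum. A second lemma turns this into a product bound by induction. The product is then estimated with the inequality of arithmetic and geometric means. Later treatments of additive costs, such as those of Tang et al. [6, Lemma 3.1] and Baliga, Xie and Byju [1, Proposition 7], shorten the calculation by applying $1-x\le e^{-x}$ at each step. They still solve a recurrence along the run. These two papers go on to prove better constants for additive costs, and [1] determines the exact ratio in that setting, about $0.42944$.

For additive costs there is also a well-known, coarser style of argument, which compares all gains with one threshold. Gupta et al. [3, Lemma 2.1] use it to get a factor $1/2$ for the greedy algorithm under a cardinality constraint. Yu, Xu and Cui [8] get $1/3-\varepsilon$ under a knapsack constraint with a streaming algorithm that sets its threshold from a guess of the optimum; see also Huang, Kakimura and Yoshida [4]. Yaroslavtsev, Zhou and Avdiukhin [7] bound the greedy reward from below by the current ratio times the cost spent, using the fact that successive ratios never increase. Our proof takes its idea from this line of work.

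**1.1 Results** We prove that the algorithm of [2] has ratio at least
$$\frac{\alpha}{2+\alpha}>\frac12\left(1-e^{-\alpha}\right)$$
whenever its run satisfies the overlap condition with parameter $\alpha>0$ (Theorem 3.1). This contains the theorem of Curtis et al. for every $\alpha$. The proof also covers weighted threads and probabilistic importance.

The observation behind the proof is that a threshold argument already reaches the bound for which the recurrence was used. With overlapping costs the greedy ratios can rise as well as fall, so we take as the threshold the smallest ratio $\rho$ up to the first rejection of an optimal user. If $A$ is the reward returned, then
$$\alpha\,(OPT-A)\le\rho B\le 2A,$$
and the theorem follows. The right inequality stops at the first rejected optimal user and charges that user separately, as in [5]. The left inequality is the comparison of [2, Lemma 3.1], which we need for one iteration only. Both are proved in full below. The inductive lemma of [2] and the estimate of its product drop out.

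We also show that for $\alpha=1/k$, with $k$ a positive integer, the guarantee $1/(2k+1)$ cannot be raised above $1/(2k)$ (Theorem 3.2). The main proof does not use this example.

## 2 The Model of Rewards and Costs

We use the notation of [2]. An instance has a finite set $U$ of users, a finite set $T$ of threads, a bipartite graph recording who participates in which thread, and a budget $B\ge0$. Thread $t$ has weight $w(t)>0$ and is important with probability $p(t)$. Writing $N(X)$ for the threads adjacent to $X\subseteq U$, put
$$r(X)=\sum_{t\in N(X)}p(t)\,w(t),\qquad c(X)=\sum_{t\in N(X)}(1-p(t))\,w(t).$$
In the *unweighted* case, $w\equiv1$ and $p(t)\in\{0,1\}$, so $r$ and $c$ count important and unimportant threads. A set $X$ is *feasible* if $c(X)\le B$, and $OPT$ is the largest reward of a feasible set.

The incremental reward and cost of adding $W$ to $X$ are
$$r(X,W)=r(X\cup W)-r(X),\qquad c(X,W)=c(X\cup W)-c(X).$$
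We drop the braces when $W$ is a single user. These increments are the sums above taken over $N(W)\setminus N(X)$. They are therefore nonnegative, monotone and subadditive in $W$, and at most $r(W)$ and $c(W)$ respectively.

## 3 The Greedy Algorithm for BMOC

The algorithm of [2] makes two passes over the users. Each pass starts with $X=\emptyset$ and with every user as a candidate. It repeatedly removes a candidate $u$ of highest score, until none remain. If $c(X\cup\{u\})\le B$, it *accepts* $u$ into $X$. Otherwise it *rejects* $u$.

- GreedyRatio uses the score $r(X,u)/c(X,u)$. Call its output $S'$.
- GreedyReward uses the score $r(X,u)$. Call its output $S''$.
- Greedy returns whichever of $S'$ and $S''$ has the larger reward.

Ties are broken arbitrarily. A positive reward at zero cost has score $+\infty$, and $0/0$ may be given any score. The first user that GreedyReward accepts has the largest reward of any feasible single user, so
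$$r(\{u\})\le r(S'')\quad\text{whenever } c(\{u\})\le B. \tag{3.1}$$

**3.1 The Overlap Condition** For $0\le i\le|S'|$, let $S_i$ consist of the first $i$ users accepted by GreedyRatio. The run satisfies the *overlap condition* with parameter $\alpha$ if
$$\frac{\sum_{v\in W}r(S_i,v)}{r(S_i,W)}\;\ge\;\alpha\cdot\frac{\sum_{v\in W}c(S_i,v)}{c(S_i,W)} \tag{3.2}$$
for every $i$ and every $W\subseteq U\setminus S_i$ for which both denominators are positive. This is condition (3.2) of [2]. In the unweighted case, the left fraction is the average number of users of $W$ in an important thread of $N(W)\setminus N(S_i)$. The right fraction is the same average for unimportant threads.

**Theorem 3.1.** *If the run of* GreedyRatio *satisfies the overlap condition with parameter $\alpha>0$, then the set $S$ returned by* Greedy *satisfies*
$$r(S)\;\ge\;\frac{\alpha}{2+\alpha}\cdot OPT\;\ge\;\frac12\left(1-e^{-\alpha}\right)\cdot OPT.$$

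*Proof.* Let $A=r(S)$ and let $O$ be an optimal set. We may assume $A<OPT$, so GreedyRatio rejects some member of $O$. Let $u_{\ell+1}$ be the first such member, and let $u_1,\dots,u_\ell$ be the users accepted before it, in order. Put $Y=S_\ell\cup\{u_{\ell+1}\}$. Then $c(Y)>B$. Since $u_{\ell+1}\in O$ is feasible on its own, (3.1) gives $r(Y)\le r(S')+r(S'')\le2A$.

Among the indices $i\in\{0,\dots,\ell\}$ with $c(S_i,u_{i+1})>0$, fix one that minimizes
$$\rho=\frac{r(S_i,u_{i+1})}{c(S_i,u_{i+1})}.$$
Such an index exists because $c(Y)>0$. As $Y$ is built, each user adds at least $\rho$ times as much reward as cost. Hence
$$\rho B\le\rho\,c(Y)\le r(Y)\le2A. \tag{3.3}$$

Now let $W=O\setminus S_i$. Every member of $W$ was still a candidate when $u_{i+1}$ was picked, so
$$r(S_i,v)\le\rho\,c(S_i,v)\quad\text{for all }v\in W. \tag{3.4}$$
Since $r(S_i)\le A$ and $O$ is feasible, we also have
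$$r(S_i,W)\ge OPT-A>0,\qquad c(S_i,W)\le B. \tag{3.5}$$
In particular, some $v\in W$ has positive incremental reward, and by (3.4) it has positive incremental cost. So all denominators below are positive. Applying (3.3), (3.4), (3.2) and (3.5) in turn gives
$$\frac{2A}{B}\;\ge\;\rho\;\ge\;\frac{\sum_{v\in W}r(S_i,v)}{\sum_{v\in W}c(S_i,v)}\;\ge\;\alpha\,\frac{r(S_i,W)}{c(S_i,W)}\;\ge\;\alpha\,\frac{OPT-A}{B}.$$
Thus $(2+\alpha)A\ge\alpha\cdot OPT$.

To compare the two constants, put $x=\alpha/2$. Since $x>\tanh x>0$,
$$\frac{\alpha}{2+\alpha}=\frac{x}{1+x}>\frac{\tanh x}{1+\tanh x}=\frac12\left(1-e^{-\alpha}\right).\qquad\square$$

**3.2 The Guarantee is Nearly Tight for Small $\alpha$** The next example starts from the standard three-item knapsack instance (see [6, Section 6.1]). It replaces each optimal item by a group of users who share their cost, as in the bad instance of [2, Figure 3].

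**Theorem 3.2.** *For all positive integers $k$ and $m$, there is an unweighted instance on which the overlap condition holds with $\alpha=1/k$ and* Greedy *returns reward at most $\frac{\alpha}{2}\left(1+\frac2m\right)\cdot OPT$.*

*Proof.* Let $B=2m$ and take two groups of $k$ users. Each group has its own $m$ unimportant threads, joined by all of its members. Each of these $2k$ users also has $m$ important threads that nobody else joins. One further user $z$ has $m+1$ unimportant and $m+2$ important threads that nobody else joins.

Important threads have degree $1$ and unimportant threads have degree at most $k$, so (3.2) holds with $\alpha=1/k$. The user $z$ has strictly the largest ratio and strictly the largest reward, so both passes accept $z$ first. Any other user would then raise the cost to $2m+1$. Hence Greedy returns reward $m+2$. The two groups together cost $2m$, so $OPT\ge2km$. $\square$

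## 4 Open Problems

For $\alpha=1/k$, Theorems 3.1 and 3.2 place the worst-case ratio of Greedy under the overlap condition between $1/(2k+1)$ and $1/(2k)$. We do not know the exact value. Our proof ignores what GreedyRatio does after it first rejects an optimal user. For additive costs, the sharper analyses in [1, 6] gain from that later part of the run, and it would be interesting to know how much of the gain survives when costs overlap.

Curtis et al. also remark that their algorithm can be combined with the partial enumeration of [5] to obtain a better ratio. Their Theorem 3.2 does not cover that variant, and we have not analyzed it here.
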